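\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\parskip=6pt
\title{A Short Proof of the Optimality of Thompson Sampling\\ for Stochastically Constrained Best Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the BFAI-TS algorithm of Yang, Gao, Li and Wang for finding the best arm under stochastic constraints. We give a short, self-contained proof of their main theorem, that the algorithm attains the optimal rate of posterior convergence. The proof does not identify the limit of the sample allocations. It follows a single nondecreasing counter and shows that every arm receives a minimum share of the samples. We also show that the limit stated in their allocation theorem can be wrong when the best arm is nearly infeasible, and we prove a corrected version with a finite expected convergence time.
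\end{abstract}

\section{Introduction}

In best feasible arm identification (BFAI), an agent samples sequentially from finitely many arms. Each sample is a noisy vector made of one objective measure and several constraint measures. The agent looks for the arm with the largest objective mean among those whose constraint means lie below given thresholds.

\citet{yang2025} proposed BFAI-TS for this problem. It is a top-two form of Thompson sampling (TS), with a parameter $\beta$ that sets the share of the samples given to the best feasible arm. Their main theorem says that its posterior probability of false selection decays with the largest exponent available for that share, and with the largest exponent available to any algorithm when $\beta$ is tuned. Their proof follows the usual plan for top-two methods. One solves a system of balance equations, proves that the sampling rates converge to the solution, and evaluates the exponent there.

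In this paper, we prove the same theorem under the same assumptions by asking for less. We give each competing arm a \emph{quota}, the smallest sampling rate compatible with the optimal exponent, and we count the samples that fall within the quotas. Whenever this count is behind schedule, almost every sample not given to the best arm raises it. So it cannot fall far behind, and all quotas are met.

Several parts of the earlier analysis then become unnecessary. We do not prove that the sampling rates converge, and we never compute the exponent of the probability that a given competitor is best. We do not split the arms into true and estimated feasibility classes. One estimate, valid for every algorithm however rarely it pulls an arm, serves both directions of the theorem. The whole proof is Appendix~\ref{app:rate}. Its tools are a Gaussian tail bound and the strong laws for independent variables and for bounded martingale differences.

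The shorter argument also covers a case that the earlier one misses. When the exponent is limited by doubt about the feasibility of the best arm, the sampling rates need not converge to the balanced solution (Proposition~\ref{prop:counter}). The allocation theorem of \citet{yang2025}, on which their proof rests, therefore needs a correction. We give it in Theorem~\ref{thm:alloc}, which is not used in the proof of the main theorem. Throughout, we refer to the January 2025 arXiv version of their paper.

\textbf{Related literature.} Top-two sampling and the criterion of posterior convergence are due to \citet{russo2020}. Gaussian models without constraints were treated by \citet{qin2017} and \citet{shang2020}, and \citet{jourdan2022} gave a general form of the analysis. We keep three ideas from Russo: the posterior exponent is a function of the sampling rates, an arm with a frozen posterior must be pulled again, and a ratio of two exponentials makes an over-sampled arm an unlikely challenger. In these works, an over-sampled arm forces another arm to be under-sampled, because the target rates sum to one. Our quotas may sum to less than one, and the counter replaces that step. We bound the counter by the standard busy-period argument of queueing theory. Sets of under-sampled arms also appear in \citet{mukherjee2023}, and \citet{shi2023} deal with non-unique optimal allocations in a contextual model with a compact parameter space.

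In the simulation community, the rate function used below is known from static constrained ranking and selection \citep{hunter2013}. For the expected convergence time, we adapt an inequality from the regret analysis of TS by \citet{agrawal2013}. It takes the place of the ``sufficient exploration'' lemmas of \citet{shang2020} and \citet{jourdan2022}. The idea of controlling a top-two leader by a regret bound is taken from \citet{jourdan2023}.

\section{Problem Formulation}

Let $A=\{1,\ldots,k\}$ be the set of arms, with $k\ge2$. A pull of arm $i$ returns $m+1$ independent normal variables with unknown means $\mu_{ij}$ and known variances $\sigma_{ij}^2>0$, $j=0,\ldots,m$. The rewards of each arm are regarded as an i.i.d.\ sequence drawn in advance, independently of the other arms. Arm $i$ is feasible if $\mu_{ij}\le\gamma_j$ for $j=1,\ldots,m$. As in \citet{yang2025}, no $\mu_{ij}$ equals its threshold $\gamma_j$, and arm 1 is the unique maximizer of $\mu_{i0}$ over the feasible arms.

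Write $I_t$ for the arm pulled in round $t$ and $\mathcal F_t$ for the history up to the end of that round. Let $N_{t,i}$ and $\mu_{t,ij}$ be the number of pulls and the sample means of arm $i$ before round $t$. The sampling rates are $w_{t,i}=N_{t,i}/t$, and they sum to $1-1/t$. With non-informative priors, the posterior distribution of the means $\theta=(\theta_{ij})$ is
\[
\Pi_t=\bigotimes_{i,j}\mathcal N\big(\mu_{t,ij},\,\sigma_{ij}^2/N_{t,i}\big).
\]
Every algorithm is understood to pull each arm at least once, so that $\Pi_t$ is eventually defined.

Let $P_{t,i}$ be the posterior probability that arm $i$ is the best feasible arm. Arm 1 fails to be best feasible exactly when it is infeasible or some feasible arm beats it. Hence
\begin{equation}\label{eq:union}
1-P_{t,1}=\Pi_t(E_1\cup\dots\cup E_k),
\end{equation}
where
\[
E_1=\bigcup_{j=1}^m\{\theta_{1j}>\gamma_j\},\qquad
E_i=\{\theta_{i0}>\theta_{10}\}\cap\bigcap_{j=1}^m\{\theta_{ij}\le\gamma_j\}\quad(i\ne1).
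\]

\section{BFAI-TS Algorithm}

To \emph{nominate} an arm in round $t$, draw $\theta\sim\Pi_t$ and take the best feasible arm under $\theta$. If no arm is feasible under $\theta$, take a uniformly random arm. Algorithm 1 of \citet{yang2025}, with parameter $\beta\in(0,1)$, first pulls each arm $n_0\ge1$ times. Each later round runs as follows.
\begin{enumerate}
\item Nominate an arm, the leader. With probability $\beta$, pull it.
\item Otherwise, nominate independently until a different arm, the challenger, appears. Pull the challenger.
\end{enumerate}
These choices do not depend on the budget, so we let the algorithm run indefinitely.

Let $c_t$ be the posterior probability that no arm is feasible. Arm $i$ is nominated with probability $q_{t,i}=P_{t,i}+c_t/k$. Let $\phi_{t,i}=\PP(I_t=i\mid\mathcal F_{t-1})$. We use only three bounds on it, valid after initialization:\footnote{We work from the pseudocode of \citet{yang2025}. Their displayed formula for $\phi_{t,i}$ differs from it in the terms that contain $c_t$.}
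\begin{align}
\phi_{t,i}&\ge\beta P_{t,i},\label{eq:lower}\\
|\phi_{t,1}-\beta|&\le1-P_{t,1},\label{eq:leader}\\
\phi_{t,i}&\le1-P_{t,1}+\frac{2q_{t,i}}{1-P_{t,1}}\qquad(i\ne1).\label{eq:chall}
\end{align}
The first is immediate. For the others, the leader differs from arm 1 with probability $1-q_{t,1}\le1-P_{t,1}$. Given that the leader is arm 1, that arm is pulled with probability $\beta$, and arm $i\neq1$ with probability at most $q_{t,i}/(1-q_{t,1})$. Finally, $1-q_{t,1}\ge(1-P_{t,1})/2$, because $c_t\le1-P_{t,1}$ and $k\ge2$.

\section{Theoretical Results}

In this section, we define the optimal rates and state the results. The two theorems are numbered as their counterparts in \citet{yang2025}.

First, we attach an exponent to each event $E_i$. Write $u_+=\max(u,0)$. For $x,y\in[0,1]$, let
\begin{align*}
r_1(x,y)&=\kappa x,\qquad\text{where }\kappa=\min_{1\le j\le m}\frac{(\gamma_j-\mu_{1j})^2}{2\sigma_{1j}^2}>0,\\
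r_i(x,y)&=\frac{(\mu_{10}-\mu_{i0})_+^2}{2(\sigma_{10}^2/x+\sigma_{i0}^2/y)}+y\sum_{j=1}^m\frac{(\mu_{ij}-\gamma_j)_+^2}{2\sigma_{ij}^2}\qquad(i\ne1),
\end{align*}
with the first term of $r_i$ equal to zero if $xy=0$. These functions are continuous, and so is
\[
G(w)=\min_{i\in A}r_i(w_1,w_i),\qquad w\in[0,1]^k.
\]
Every arm $i\ne1$ is infeasible or has $\mu_{i0}<\mu_{10}$. So for $x>0$, the function $r_i(x,\cdot)$ increases strictly from zero.

Second, we recall the optimal rates. Let $\Omega$ be the set of probability vectors on $A$. The balanced allocation $\alpha^\beta\in\Omega$ has $\alpha_1^\beta=\beta$ and gives all the $r_i(\beta,\alpha_i^\beta)$, $i\ne1$, a common value $\rho_\beta$. It exists and is unique, since the sum of the inverses of these $r_i(\beta,\cdot)$ increases continuously and strictly from $0$ to at least $1$. The rate defined by \citet{yang2025} is
\begin{equation}\label{eq:gamma}
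\Gamma_\beta=\min(\rho_\beta,\kappa\beta)=\max\{G(w):w\in\Omega,\ w_1=\beta\}.
\end{equation}
The maximum is attained at $\alpha^\beta$ because any such $w$ has $w_i\le\alpha_i^\beta$ for some $i\ne1$. Since $G(w)=0$ for $w\in\Omega$ with $w_1\in\{0,1\}$, some $\beta^*\in(0,1)$ maximizes $\Gamma_\beta$, and $\Gamma_{\beta^*}=\max_\Omega G$.

Third, we define the \emph{quota} of arm $i\ne1$ as the number $a_i\in(0,\alpha_i^\beta]$ with
\[
r_i(\beta,a_i)=\Gamma_\beta.
\]
The set of all maximizers in \eqref{eq:gamma} is then
\[
\Omega_\beta=\{w\in\Omega:\ w_1=\beta,\ w_i\ge a_i\text{ for all }i\ne1\}.
\]
If $\rho_\beta\le\kappa\beta$ or $k=2$, then $\Omega_\beta=\{\alpha^\beta\}$. The inequality $\rho_\beta\le\kappa\beta$ holds at $\beta=\beta^*$. Otherwise $G(w)$ would equal $\kappa w_1$ near the maximizer $\alpha^{\beta^*}$, and could be increased.

Using the maximum norm for distances, let
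\[
N_\beta^\epsilon=\inf\big\{t:\ \max_{i,j}|\mu_{n,ij}-\mu_{ij}|\le\epsilon\text{ and }\operatorname{dist}(w_n,\Omega_\beta)\le\epsilon\text{ for all }n\ge t\big\}.
\]

\begin{theorem}\label{thm:alloc}
Under BFAI-TS with any $\beta\in(0,1)$, we have $\EE[N_\beta^\epsilon]<\infty$ for every $\epsilon>0$. In particular, $w_n\to\alpha^\beta$ almost surely whenever $\Omega_\beta=\{\alpha^\beta\}$, which includes the case $\beta=\beta^*$.
\end{theorem}

\citet{yang2025} state this with $\{\alpha^\beta\}$ in place of $\Omega_\beta$ for every $\beta$. Section~\ref{sec:example} shows that their version is false in general. Their main theorem, which comes next, holds as they state it.

\begin{theorem}[Main theorem]\label{thm:rate}
Each of the following statements holds almost surely.
\begin{enumerate}
\item Let $\beta\in(0,1)$. Every algorithm with $N_{n,1}/n\to\beta$ satisfies
\[
\limsup_{n\to\infty}-\frac1n\log(1-P_{n,1})\le\Gamma_\beta,
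\]
and BFAI-TS with parameter $\beta$ satisfies
\[
\lim_{n\to\infty}-\frac1n\log(1-P_{n,1})=\Gamma_\beta.
\]
\item Every algorithm satisfies
\[
\limsup_{n\to\infty}-\frac1n\log(1-P_{n,1})\le\Gamma_{\beta^*},
\]
and for BFAI-TS with parameter $\beta^*$ the limit exists and equals $\Gamma_{\beta^*}$.
\end{enumerate}
\end{theorem}

\section{A Counterexample to Balanced Allocation}\label{sec:example}

The proof in \citet{yang2025} equates $P_{n,i}$, for $i\ne1$, with $\Pi_n(E_i\setminus E_1)$. This leaves out the draws in which arm $i$ wins because arm 1 looks infeasible. Such draws can decide the choice of the challenger, and they favor the second-best feasible arm.

\begin{proposition}\label{prop:counter}
Suppose that $k\ge3$, that $\kappa\beta<\rho_\beta$, and that arm 2 is the unique best feasible arm among $2,\ldots,k$. Then, under BFAI-TS, $\PP(w_n\to\alpha^\beta)=0$.
\end{proposition}

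For example, take $k=3$, $m=1$, $\gamma_1=0$, $\beta=1/2$, unit variances, and mean vectors $(2,-0.1)$, $(1,-1)$ and $(0,-1)$. Then $\kappa\beta=1/400$. One of $\alpha_2^\beta$ and $\alpha_3^\beta$ is at least $1/4$, so $\rho_\beta\ge1/12$ and the proposition applies. The quotas are only $a_2=1/198$ and $a_3=1/798$. Once they are met, the division of the remaining samples between arms 2 and 3 does not affect the rate.

\section{Conclusion}

The optimality of BFAI-TS follows from a one-sided property of its allocations: every arm meets its quota. A single counter establishes this, whether the rate is limited by the competitors or by the feasibility of the best arm. The proofs also apply to $m=0$, after deleting $E_1$, $r_1$ and the terms with $\kappa$. They then give the optimal rate and a finite expected convergence time for Gaussian top-two TS, with ties among suboptimal arms allowed.

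\begin{thebibliography}{99}
\bibitem[Agrawal and Goyal(2013)]{agrawal2013}
S.~Agrawal and N.~Goyal. Further optimal regret bounds for Thompson sampling. In \emph{AISTATS}, 2013.

\bibitem[Azuma(1967)]{azuma1967}
K.~Azuma. Weighted sums of certain dependent random variables. \emph{T\^ohoku Mathematical Journal}, 19:357--367, 1967.

\bibitem[Hunter and Pasupathy(2013)]{hunter2013}
S.~R. Hunter and R.~Pasupathy. Optimal sampling laws for stochastically constrained simulation optimization on finite sets. \emph{INFORMS Journal on Computing}, 25:527--542, 2013.

\bibitem[Jourdan and Degenne(2023)]{jourdan2023}
M.~Jourdan and R.~Degenne. Non-asymptotic analysis of a UCB-based top two algorithm. In \emph{NeurIPS}, 2023. arXiv:2210.05431.

\bibitem[Jourdan et~al.(2022)]{jourdan2022}
M.~Jourdan, R.~Degenne, D.~Baudry, R.~de~Heide, and E.~Kaufmann. Top two algorithms revisited. In \emph{NeurIPS}, 2022. arXiv:2206.05979.

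\bibitem[Lai(1976)]{lai1976}
T.~L. Lai. On $r$-quick convergence and a conjecture of Strassen. \emph{Annals of Probability}, 4:612--627, 1976.

\bibitem[Mukherjee and Tajer(2023)]{mukherjee2023}
A.~Mukherjee and A.~Tajer. Best arm identification in stochastic bandits: Beyond $\beta$-optimality. arXiv:2301.03785, 2023.

\bibitem[Qin et~al.(2017)]{qin2017}
C.~Qin, D.~Klabjan, and D.~Russo. Improving the expected improvement algorithm. In \emph{NeurIPS}, 2017. arXiv:1705.10033.

\bibitem[Russo(2020)]{russo2020}
D.~Russo. Simple Bayesian algorithms for best-arm identification. \emph{Operations Research}, 68:1625--1647, 2020. arXiv:1602.08448.

\bibitem[Shang et~al.(2020)]{shang2020}
X.~Shang, R.~de~Heide, E.~Kaufmann, P.~M\'enard, and M.~Valko. Fixed-confidence guarantees for Bayesian best-arm identification. In \emph{AISTATS}, 2020. arXiv:1910.10945.

\bibitem[Shi et~al.(2023)]{shi2023}
X.~Shi, Y.~Peng, and G.~Zhang. Top-two Thompson sampling for contextual top-$m_c$ selection problems. arXiv:2306.17704, 2023.

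\bibitem[Yang et~al.(2025)]{yang2025}
L.~Yang, S.~Gao, C.~Li, and Y.~Wang. Stochastically constrained best arm identification with Thompson sampling. \emph{Automatica}, 176:112223, 2025. arXiv:2501.03877.
\end{thebibliography}

\appendix

\section{Preliminaries}

Let $f$ and $\Phi$ be the standard normal density and distribution function. We use two standard facts.

\begin{lemma}\label{lem:tail}
For $u\ge0$, we have $f(u)/(1+u)\le\Phi(-u)\le e^{-u^2/2}$. Consequently, as $t\to\infty$,
\[
-\frac1t\log\Phi(-x\sqrt t)\to\frac{x_+^2}{2}\qquad\text{uniformly for $x$ in bounded subsets of $\mathbb R$.}
\]
\end{lemma}

The upper bound is Chernoff's. For the lower bound, $\Phi(-u)-f(u)/(1+u)$ has derivative $-uf(u)/(1+u)^2\le0$ and vanishes at infinity.

\begin{lemma}\label{lem:freq}
For events $B_t\in\mathcal F_t$, let $M_n=\sum_{t<n}\big(\mathbf 1_{B_t}-\PP(B_t\mid\mathcal F_{t-1})\big)$. Then $\PP(|M_n|>\epsilon n)\le2e^{-n\epsilon^2/2}$ for all $\epsilon>0$, and $M_n/n\to0$ almost surely.
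\end{lemma}

This is the inequality of \citet{azuma1967}, followed by the Borel--Cantelli lemma.

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

In this section, we derive the main theorem from three statements, and then prove them in turn.

\begin{lemma}\label{lem:exp}
Under any algorithm, almost surely,
\[
-\frac1t\log\Pi_t(E_i)=r_i(w_{t,1},w_{t,i})+o(1)\qquad\text{for all }i\in A.
\]
\end{lemma}

\begin{lemma}\label{lem:cons}
Under BFAI-TS, almost surely, $\Pi_t$ converges weakly to the point mass at $\mu$, $P_{t,1}\to1$, and $w_{t,1}\to\beta$.
\end{lemma}

\begin{proposition}\label{prop:quota}
Under BFAI-TS, almost surely, $\liminf_n w_{n,i}\ge a_i$ for all $i\ne1$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
By \eqref{eq:union}, $1-P_{n,1}$ lies between $\max_i\Pi_n(E_i)$ and $k\max_i\Pi_n(E_i)$. So Lemma~\ref{lem:exp} gives
\[
-\frac1n\log(1-P_{n,1})=G(w_n)+o(1).
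\]
As $G$ is continuous, it suffices to evaluate it at the limit points of $w_n$. These lie in $\Omega$, where $G\le\Gamma_{\beta^*}$. If $w_{n,1}\to\beta$, they satisfy $G\le\Gamma_\beta$ by \eqref{eq:gamma}. Under BFAI-TS, Lemma~\ref{lem:cons} and Proposition~\ref{prop:quota} place them in $\Omega_\beta$, where $G=\Gamma_\beta$. This includes the case $\beta=\beta^*$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:exp}}

Let
\[
z_t=\max_{i,j}\sqrt{w_{t,i}}\,|\mu_{t,ij}-\mu_{ij}|/\sigma_{ij}.
\]
Then $z_t\to0$ almost surely. Indeed, either arm $i$ is pulled infinitely often and $\mu_{t,ij}\to\mu_{ij}$, or $\mu_{t,ij}$ is eventually constant and $w_{t,i}\to0$.

Let $\ell(\theta)$ be $\theta_{10}-\theta_{i0}$ with $i\neq1$, or $\pm(\theta_{ij}-\gamma_j)$. Under $\Pi_t$, it is normal with mean $\ell(\mu_t)$ and variance $v_t/t$, where $v_t=\sigma_{10}^2/w_{t,1}+\sigma_{i0}^2/w_{t,i}$ or $v_t=\sigma_{ij}^2/w_{t,i}$, respectively. In both cases, $v_t\ge\min_{i,j}\sigma_{ij}^2$ and $|\ell(\mu_t)-\ell(\mu)|\le2z_t\sqrt{v_t}$. Lemma~\ref{lem:tail} with $x=\ell(\mu_t)/\sqrt{v_t}$ therefore gives
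\begin{equation}\label{eq:half}
-\frac1t\log\Pi_t(\ell<0)=\frac{\ell(\mu)_+^2}{2v_t}+o(1),
\end{equation}
where the error is uniformly small when $z_t+1/t$ is small.

For $i\ne1$, the event $E_i$ is, up to a null set, an intersection of $m+1$ independent events of this form, so their exponents add. The event $E_1$ is a union of $m$ of them, so its exponent is the smallest of theirs. In each case the result is $r_i(w_{t,1},w_{t,i})$. \qed

\subsection{Proof of Lemma \ref{lem:cons}}

By the strong law, $K=\sup_{t,i}\mu_{t,i0}$ is almost surely finite. Each $\theta_{i'0}$ is at most $K$ with posterior probability at least $1/2$, so by independence
\[
P_{t,i}\ge2^{1-k}\,\Pi_t\big(\theta_{i0}>K,\ \theta_{ij}\le\gamma_j\text{ for }j=1,\ldots,m\big).
\]
If arm $i$ were pulled finitely often, the right side would eventually be a positive constant. Then \eqref{eq:lower} and Lemma~\ref{lem:freq} would give $\liminf_t w_{t,i}>0$, a contradiction.

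Thus every arm is pulled infinitely often, and $\Pi_t$ concentrates at $\mu$. Arm 1 is best feasible throughout a neighborhood of $\mu$, so $P_{t,1}\to1$. Now \eqref{eq:leader} and Lemma~\ref{lem:freq} give $w_{t,1}\to\beta$. \qed

\subsection{Proof of Proposition \ref{prop:quota}}

Fix $\eta\in(0,1)$, and put $a=\sum_{i\ne1}a_i\le1-\beta$ and $b=(1-\eta)a$. Count the samples within the quotas by
\[
H_t=\sum_{i\ne1}\min\big(N_{t,i},\lceil a_it\rceil\big).
\]
This counter never decreases. It rises by at least one when an arm $i\ne1$ with $w_{t,i}<a_i$ is pulled. Call round $t$ \emph{late} if $H_t<bt$. Call it \emph{wasted} if it is late and an arm $i\ne1$ with $w_{t,i}\ge a_i$ is pulled.

We first show that wasted rounds are rare. Define $\delta>0$ and $e_t$ by
\[
3\delta=\Gamma_\beta-\max_{i\ne1}r_i\big(\beta,(1-\eta)a_i\big),\qquad
e_t=\max_{i\in A}\Big|\frac1t\log\Pi_t(E_i)+r_i(\beta,w_{t,i})\Big|.
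\]
Lemmas~\ref{lem:exp} and~\ref{lem:cons} and the uniform continuity of the $r_i$ give $e_t\to0$. Suppose that round $t$ is late and $e_t\le\delta$. Some arm $i'\ne1$ has $w_{t,i'}<(1-\eta)a_{i'}$, and so
\[
1-P_{t,1}\ge\Pi_t(E_{i'})\ge e^{-t(\Gamma_\beta-2\delta)}.
\]
An arm $i\ne1$ can be nominated only when $\theta\in E_1\cup E_i$. If $w_{t,i}\ge a_i$, then both $\kappa\beta$ and $r_i(\beta,w_{t,i})$ are at least $\Gamma_\beta$, and so
\[
q_{t,i}\le\Pi_t(E_1)+\Pi_t(E_i)\le2e^{-t(\Gamma_\beta-\delta)}.
\]
By \eqref{eq:chall}, every round after initialization therefore satisfies
\begin{equation}\label{eq:waste}
\PP(\text{round $t$ is wasted}\mid\mathcal F_{t-1})\le k\big(1-P_{t,1}+4e^{-\delta t}\big)+\mathbf 1\{e_t>\delta\}.
\end{equation}
The right side tends to zero. By Lemma~\ref{lem:freq}, the number $V_n$ of wasted rounds before round $n$ is $o(n)$. Since $w_{t,1}\to\beta$, we obtain
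\[
R_n:=V_n+2\max_{t\le n}|N_{t,1}-\beta t|=o(n).
\]

We next bound the counter. Given $n$, let $s\in\{1,\ldots,n\}$ be the smallest index such that all rounds $t$ with $s\le t<n$ are late. Either $s=1$ or round $s-1$ is not late, so $H_s\ge b(s-1)$. Each of these $n-s$ rounds goes to arm 1, is wasted, or raises the counter. Hence
\[
H_n\ge b(s-1)+(1-\beta)(n-s)-R_n\ge b(n-1)-R_n.
\]
For any $i\neq1$, bounding the other $k-2$ terms of $H_n$ by their caps gives $H_n\le N_{n,i}+(a-a_i)n+k-2$. Together, these inequalities yield
\begin{equation}\label{eq:quota}
w_{n,i}\ge a_i-\eta-\frac{R_n+k}{n}.
\end{equation}
Let $n\to\infty$, and then let $\eta\to0$ along a sequence. \qed

\section{Proof of Theorem \ref{thm:alloc}}

In this section, we show that the errors in Appendix~\ref{app:rate} become small after an integrable time. Sums over $t$ omit the $kn_0$ initial rounds. The only new ingredient is a quantitative form of $P_{t,1}\to1$, in the manner of \citet{agrawal2013}.

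\begin{lemma}\label{lem:regret}
Under BFAI-TS, for each $\eta>0$ there is an integrable random variable $L$ such that $\sum_{t<n}(1-P_{t,1})\le k\eta n+L$ for all $n$.
\end{lemma}

\subsection{Proof of Lemma \ref{lem:regret}}

Choose $\psi<\mu_{10}$ larger than $\mu_{i0}$ for every feasible $i\ne1$. Say that arm $i$ \emph{passes} under $\theta$ if it is feasible under $\theta$ and $\theta_{i0}>\psi$. Let $p_i(s)$ be the posterior probability of this event given the first $s$ rewards of arm $i$, and abbreviate $p_i(N_{t,i})$ to $p_i$.

If any arm passes, then the best feasible arm passes. It follows that $P_{t,1}\ge p_1\prod_{i\ne1}(1-p_i)$, and that
\[
1-P_{t,1}\le\prod_{i\in A}(1-p_i)+\sum_{i\ne1}\min(P_{t,i},p_i)
\le\Big(\frac1{p_1}-1\Big)P_{t,1}+\sum_{i\ne1}\Big(\eta+\frac{p_i}{\eta}P_{t,i}\Big).
\]
So we may take $L=\sum_i\sum_tP_{t,i}\,h_i(N_{t,i})$, where $h_1(s)=1/p_1(s)-1$ and $h_i(s)=p_i(s)/\eta$ for $i\ne1$. Each $h_i(N_{t,i})$ is nonnegative and $\mathcal F_{t-1}$-measurable, and each pull of arm $i$ increases $N_{t,i}$. By \eqref{eq:lower},
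\[
\beta\,\EE[L]\le\sum_i\EE\sum_t\mathbf 1\{I_t=i\}\,h_i(N_{t,i})\le\sum_i\sum_{s\ge1}\EE[h_i(s)].
\]

It remains to check that these series converge. Put $d_{i0}=(\mu_{i0}-\psi)/\sigma_{i0}$ and $d_{ij}=(\gamma_j-\mu_{ij})/\sigma_{ij}$ for $j\ge1$. Then $p_i(s)$ has the law of $\prod_{j=0}^m\Phi(d_{ij}\sqrt s+Z_j)$, with $Z_j$ independent standard normal variables. For $i\ne1$, some $d_{ij}$ is negative, and $\EE[p_i(s)]\le\Phi(d_{ij}\sqrt{s/2})$ is summable.

For $i=1$, all $d_{1j}$ are positive. Let $x>0$ and let $Z$ be standard normal. Splitting on the sign of $x+Z$ and using Lemma~\ref{lem:tail},
\begin{align*}
\EE\Big[\frac1{\Phi(x+Z)}\Big]-1=\EE\Big[\frac{\Phi(-x-Z)}{\Phi(x+Z)}\Big]
&\le2\Phi(-x/\sqrt2)+\int_0^\infty\frac{f(x+u)}{\Phi(-u)}\,du\\
&\le2e^{-x^2/4}+e^{-x^2/2}\big(x^{-1}+x^{-2}\big).
\end{align*}
Taking $x=d_{1j}\sqrt s$ and multiplying the expectations over $j$ shows that $\EE[h_1(s)]$ decays exponentially in $s$. \qed

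\subsection{Proof of Theorem \ref{thm:alloc}}

Say that $Y_n\to0$ \emph{quickly} if, for every $\epsilon>0$, the last $n$ with $|Y_n|>\epsilon$ has finite mean \citep[cf.][]{lai1976}. The property is preserved by finite sums and constant multiples. Directly from the definition, each of the following conditions implies it.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$, $\sum_nn\,\PP(|Y_n|>\epsilon)<\infty$.
\item[(b)] For every $\epsilon>0$, there are an integrable $L$ and a sequence $Y_n'\to0$ quickly such that $|Y_n|\le\epsilon+L/n+|Y'_n|$ for all $n$.
\end{enumerate}

A union bound over $i$, $j$ and the value of $N_{n,i}$ gives $\PP(z_n>\epsilon)\le2k(m+1)ne^{-n\epsilon^2/2}$. By (a), $z_n\to0$ quickly, and so does each $M_n/n$ in Lemma~\ref{lem:freq}. By Lemma~\ref{lem:regret} and (b), $\frac1n\sum_{t<n}(1-P_{t,1})\to0$ quickly. Summing \eqref{eq:leader} then shows that $w_{n,1}-\beta\to0$ quickly.

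By the uniformity in \eqref{eq:half}, $e_n$ is below any given level once $z_n+|w_{n,1}-\beta|+1/n$ is below a suitable nonrandom level. So $e_n\to0$ quickly. For fixed $\eta$, the sum $\sum_t\mathbf 1\{e_t>\delta\}$ is thus integrable, and summing \eqref{eq:waste} shows that $V_n/n\to0$ quickly. Moreover, for every $\epsilon>0$,
\[
\max_{t\le n}|N_{t,1}-\beta t|\le\epsilon n+\sup\{t:|w_{t,1}-\beta|>\epsilon\},
\]
where $\sup\emptyset=0$. By (b), $R_n/n\to0$ quickly. This holds for every $\eta$, so \eqref{eq:quota} and (b) show that $(a_i-w_{n,i})_+\to0$ quickly for all $i\neq1$.

The continuous function
\[
F(w)=|w_1-\beta|+\sum_{i\ne1}(a_i-w_i)_++\Big|1-\sum_iw_i\Big|
\]
has zero set $\Omega_\beta$ in $[0,1]^k$, and we have shown that $F(w_n)\to0$ quickly. By compactness, $\operatorname{dist}(w_n,\Omega_\beta)\to0$ quickly. In particular, after an integrable time all $w_{n,i}$ are at least $\frac12\min(\beta,a_2,\ldots,a_k)$. Since $|\mu_{n,ij}-\mu_{ij}|\le\sigma_{ij}z_n/\sqrt{w_{n,i}}$, these errors also tend to zero quickly. Hence $\EE[N_\beta^\epsilon]<\infty$. \qed

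\section{Proof of Proposition \ref{prop:counter}}

Let $D$ be the set of $\theta$ under which arm 2 is not the best feasible arm among $2,\ldots,k$. Under $\Pi_t$, the event $D$ is independent of $E_1$, and $\Pi_t(D)\to0$ by Lemma~\ref{lem:cons}. Arm 3 can be nominated only when $\theta\in E_3\cup(E_1\cap D)$. As $1-P_{t,1}\ge\Pi_t(E_1)$,
\[
\frac{q_{t,3}}{1-P_{t,1}}\le\frac{\Pi_t(E_3)}{\Pi_t(E_1)}+\Pi_t(D).
\]
Almost surely on the event $\{w_t\to\alpha^\beta\}$, Lemma~\ref{lem:exp} shows that the first term on the right is $e^{-t(\rho_\beta-\kappa\beta+o(1))}$, which tends to zero. Then $\phi_{t,3}\to0$ by \eqref{eq:chall}, and $w_{t,3}\to0$ by Lemma~\ref{lem:freq}. Since $\alpha_3^\beta>0$, that event has probability zero. \qed

\end{document}
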